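# Weight-independent predefined-time multiobjective resource allocation: sharp accuracy and a threshold at $p=2$

Claude

*Autonomous unpublished manuscript*

**Abstract** In distributed multiobjective resource allocation with the weighted $L_p$ preference index, the network computes its own weights, whereas the time-based generator that enforces the deadline is fixed beforehand. We determine what such a generator can guarantee for all weights at once. The setting is the primal-dual algorithm of Zhang et al. on a connected undirected graph, with exactly computed weights and ideal points, scalar decisions, strongly convex and smooth objectives, and bounded data and initial states. For $p>1$ the index has no weight-independent strong convexity constant. We show that at short distances it is uniformly convex of power type $4-2/p$, with a weight-independent constant. The worst-case error at the deadline then has exact order $[\ln(1/\sigma)]^{-p/(2p-2)}$ as the generator parameter $\sigma$ tends to zero. The least worst-case peak ramp rate with which a generator attains accuracy $\varepsilon$ has order $1$ for $p<2$, $\ln(1/\varepsilon)$ for $p=2$, and $\varepsilon^{-(1-2/p)}$ for $p>2$. When the agents use different exponents, the second largest determines the accuracy, and the smallest decides whether the ramp rate stays bounded. Finally, one filter at one agent, with a singular gain of optimal order, gives exact convergence at the deadline with a weight-independent ramp bound.

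**Keywords** distributed optimization, multiobjective optimization, weighted $L_p$ preference index, time-based generators, uniform convexity, control effort

## 1 Introduction

A generating unit in a microgrid has to balance cost, emissions and technical efficiency while helping to meet a common demand. A classical way to reconcile such objectives is to minimize a weighted $L_p$ distance from the ideal point [1]. Li and Ding [2] made this approach distributed and let the network compute the weights from auxiliary single-objective problems. Zhang et al. [3] added a deadline by multiplying a primal-dual flow of the type introduced in [4] by the gain of a time-based generator [5]. Gong et al. [6] extended the scheme to local constraints and event-triggered communication.

The error estimates in this line of work rely on strong convexity of the preference index. In [3], the convexity and smoothness constants of the individual objectives are used for the index. In [6, Assumption 4], the strong convexity constant of the index is taken as given, and design parameters are chosen in terms of it. For $p>1$, however, this constant depends on the weights and can be arbitrarily small.

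General results do not fill this gap. Saddle flows converge under strict convexity [7], but that statement gives no rate. Singular gains give exact convergence in a prescribed time [8]. Over all closed loops of linear growth, an integrated gain of order $\ln(1/\varepsilon)$ is necessary and sufficient for accuracy $\varepsilon$, and a first-order pole suffices for exact convergence [9]. As noted in [9], a loop of prescribed structure may need more, and gain differs from control effort.

This leads to the following question. *If the generator is fixed before the weights are known, what accuracy can it promise at the deadline, and how fast must the allocations move?* We answer it under the assumptions of [3], with bounded data and initial states. There are three contributions.

(1) We prove a weight-independent convexity inequality for the index, with the sharp exponent $4-2/p$, and deduce the exact order of the worst-case error. Compared with [6], no curvature assumption on the index is needed. The lower bound shows that the estimate in [3, Theorem 1] does not hold with the stated constants for any $p>1$.

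(2) We find the exact order of the least peak ramp rate over all generators. Its behavior changes at $p=2$, the value used in the simulations of [3]. We also allow each agent its own exponent. The total distance traveled by the allocation is then bounded independently of the weights if and only if at least one agent has $p_i\le2$.

(3) We remove this threshold by one additional scalar state at an arbitrary agent. The device is the augmentation of You, Liu and Mallada [7], who apply it to all variables and obtain asymptotic convergence. We show that a single copy gives exact convergence at the deadline with a weight-independent ramp bound. For a common exponent $p>1$, the gain has a pole of order $3-2/p$, and no smaller order works.

Section 2 fixes the setting. Section 3 contains the algorithms and all proofs. Section 4 gives an explicit example, and Section 5 concludes.

**Notations.** The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is the all-ones vector, and $\iota_i$ is the $i$-th coordinate vector. The mean of the entries of $e\in\mathbb R^N$ is $\bar e$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the graph, the bounds $l,m$ and the exponents $p_i$ introduced below. In particular, they never depend on the weights or the number of objectives. We write $X\asymp Y$ for $cY\le X\le CY$.

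## 2 Preliminaries and problem formulation

### 2.1 Graph theory

There are $N\ge2$ agents, which communicate over a weighted graph with Laplacian $L$. If the graph is undirected and connected, then $\ker L=\operatorname{span}\mathbf 1$ and $\mu^{\rm T}L\mu\ge\lambda_2(L)\|\mu-\bar\mu\mathbf 1\|^2$ for all $\mu\in\mathbb R^N$, with $\lambda_2(L)>0$.

### 2.2 Time-based generators

Fix a deadline $t_f>0$. A *generator* consists of $\sigma\in(0,1)$ and a nondecreasing $C^1$ function $F$ with $F(0)=\dot F(0)=0$ and $F=1$ on $[t_f,\infty)$. Its gain and its *clock* are

$$g(t)=1+\frac{\dot F(t)}{1-F(t)+\sigma},\qquad \tau(t)=\int_0^t g. \tag{1}$$

At the deadline the clock reads

$$\tau_f=t_f+\ln(1+1/\sigma). \tag{2}$$

In Theorem 3 we also allow arbitrary positive continuous gains on $[0,t_f)$, with the clock defined in the same way.

### 2.3 Weighted $L_p$ preference index

Agent $i$ has a decision $x_i\in\mathbb R$, a demand $d_i$, and objectives $J_i^1,\dots,J_i^K$. Let $\hat x_i^k$ minimize $J_i^k$, and put $f_i^k=J_i^k-J_i^k(\hat x_i^k)$. Let $\tilde x^k\in\mathbb R^N$ minimize $\sum_iJ_i^k(x_i)$ subject to $\mathbf 1^{\rm T}x=\mathbf 1^{\rm T}d$. The weights and the index of [2, 3] are

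$$\omega_i^k=\frac{|J_i^k(\tilde x_i^k)|}{\sum_{n=1}^K|J_i^n(\tilde x_i^n)|}, \tag{3}$$

$$u_i(x_i)=\Big[\sum_{k=1}^K\omega_i^k\,f_i^k(x_i)^{p_i}\Big]^{1/p_i}. \tag{4}$$

The denominators in (3) are assumed nonzero. The weights have no positive lower bound. For example, a large fixed cost in one objective makes all the other weights small.

### 2.4 Problem formulation

The desired compromise $x^*$ solves

$$\min_x\ U(x)=\sum_{i=1}^Nu_i(x_i)\quad\text{subject to}\quad \mathbf 1^{\rm T}x=\mathbf 1^{\rm T}d. \tag{5}$$

We label the agents so that

$$1\le p_1\le\dots\le p_N<\infty,\qquad\text{and put}\quad \alpha_i=2-2/p_i. \tag{6}$$

Throughout, $p_{N-1}>1$. The setting of [3] is that of a common exponent.

**Assumption 1.** Every $J_i^k$ is $l$-strongly convex and has an $m$-Lipschitz derivative, where $0<l\le m$.

**Assumption 2.** The communication graph is connected and undirected.

**Assumption 3.** All $d_i$, all $\hat x_i^k$, and all entries of the initial state lie in $[-1,1]$.

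Any other bound in Assumption 3 reduces to this one by a change of units. With $L$, $l$, $m$ and the exponents fixed, an *instance* is a choice of $K$, objectives, demands and initial state satisfying these assumptions. "Worst-case" means the supremum over instances.

We study three quantities:

- the *error* $\sup_{t\ge t_f}\|x(t)-x^*\|$;
- the *peak ramp rate* $\sup_t\|\dot x(t)\|$;
- the *mileage* $\int_0^\infty\|\dot x\|\,dt$.

As in [3, Theorem 1], we analyze the final stage of the scheme, which starts at $t=0$ and uses the exact weights and ideal points.

## 3 Main results

### 3.1 Description of the algorithms

*Algorithm A* is algorithm (17) of [3]:

$$\dot x=g\,[-\nabla U(x)+\lambda],\qquad \dot\lambda=g\,[-L\lambda-L\rho+d-x],\qquad \dot\rho=g\,L\lambda. \tag{7}$$

*Algorithm B* is obtained by choosing any one agent $j$ and replacing its first equation by

$$\dot x_j=g\,[-\nabla u_j(x_j)+\lambda_j-(x_j-\zeta)],\qquad \dot\zeta=g\,(x_j-\zeta). \tag{8}$$

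The filter state $\zeta$ is private, so the two algorithms exchange the same variables.

### 3.2 Convergence analysis

We begin with the curvature of one index and omit the label of the agent.

**Lemma 1.** Let $p\ge1$, let $\alpha=2-2/p$, and let $\omega$ be any probability vector. Suppose that each $f_k$ satisfies Assumption 1 and attains its minimum value $0$ at $\hat x_k\in[-1,1]$. Then $u=(\sum_k\omega_kf_k^p)^{1/p}$ has a $(2p-1)m$-Lipschitz derivative, $|\nabla u(x)|\le m(|x|+1)$, and

$$\gamma(\eta):=\inf_{|x-y|\ge\eta}\frac{\nabla u(x)-\nabla u(y)}{x-y}\ \ge\ \frac{l^2}{2m}\Big(\frac{\eta}{\eta+8}\Big)^{\alpha},\qquad \eta>0. \tag{9}$$

If $p\le2$, then for each $B>0$ the integral $\int_0^Bd\eta/\gamma(\eta)$ has a bound depending only on $B,l,m,p$.

*Proof.* Discard the objectives of weight zero. We use the standard inequalities

$$\tfrac l2(x-\hat x_k)^2\le f_k\le\tfrac m2(x-\hat x_k)^2,\qquad (\nabla f_k)^2\le2mf_k.$$

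Where $u>0$, put $s_k=\omega_k(f_k/u)^{p-1}$ and $s=\sum_ks_k$. Then $\sum_ks_kf_k=u$, Jensen's inequality gives $s\le1$, and

$$\nabla u=\sum_ks_k\nabla f_k,\qquad |\nabla u(x)|\le m\max_k|x-\hat x_k|. \tag{10}$$

If $u(x_0)=0$, then all $\hat x_k$ equal $x_0$ and $0\le u\le\frac m2(x-x_0)^2$. Together with (10), this shows that $u$ is $C^1$ in every case.

Away from the finitely many points $\hat x_k$, the derivative $\nabla u$ is locally Lipschitz. Almost everywhere,

$$\nabla^2u=\sum_ks_k\nabla^2f_k+(p-1)\Big[\sum_ks_k\frac{(\nabla f_k)^2}{f_k}-\frac{(\nabla u)^2}{u}\Big].$$

The bracket is nonnegative by the Cauchy–Schwarz inequality, and it is at most $2ms$. Therefore

$$l\,s\le\nabla^2u\le(2p-1)m\,s, \tag{11}$$

which proves the Lipschitz bound.

Next let $\phi_k=f_k/\max_nf_n\in[0,1]$. Using $\phi_k^p\le\phi_k^{p-1}$ and then the concavity of the $p$-th root, we obtain

$$s=\frac{\sum_k\omega_k\phi_k^{p-1}}{(\sum_k\omega_k\phi_k^p)^{1-1/p}}\ge\Big(\sum_k\omega_k\phi_k^{p-1}\Big)^{1/p}\ge\sum_k\omega_k\phi_k^{1-1/p}\ge\frac lm\sum_k\omega_k\Big(\frac{|x-\hat x_k|}{|x-\hat x_k|+2}\Big)^{\alpha}. \tag{12}$$

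For each $k$, at least half of any interval of length at least $\eta$ lies at distance at least $\eta/4$ from $\hat x_k$. Averaging (11) and (12) over the interval gives (9).

For $p<2$ we have $\alpha<1$, so the last assertion follows from (9). For $p=2$ a finer estimate is needed. Let $x_\omega=\sum_k\omega_k\hat x_k$, $\varsigma^2=\sum_k\omega_k(\hat x_k-x_\omega)^2$ and $y=x-x_\omega$. Since $|\hat x_k-x_\omega|\le2$,

$$\sum_k\omega_kf_k\ge\frac l2(y^2+\varsigma^2),\qquad u\le m\Big[y^2+\Big(\sum_k\omega_k(\hat x_k-x_\omega)^4\Big)^{1/2}\Big]\le m(y^2+2\varsigma).$$

Hence $1/s\le(2m/l)\,[1+2\varsigma/(y^2+\varsigma^2)]$. The same half-interval argument gives

$$\frac1{\gamma(\eta)}\le\frac{4m}{l^2}\Big(1+\frac{2\varsigma}{\eta^2/16+\varsigma^2}\Big).$$

The integral of the right side over $(0,B]$ is at most $4m(B+4\pi)/l^2$, whatever $\varsigma$ is. ∎

In particular, $(\nabla u(x)-\nabla u(y))(x-y)\ge c|x-y|^{4-2/p}$ for $|x-y|\le1$. Inequality (22) below shows that this exponent cannot be lowered for $p>1$. We write $\gamma_i$ for the nondecreasing function (9) of agent $i$, and set $M=(2p_N-1)m$.

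We now pass to error coordinates. The function $U$ is strictly convex, $u_i(x)\ge\frac l2\max\{|x|-1,0\}^2$, and $U(d)\le2mN$. Hence $x^*$ exists, is unique, and satisfies $\|x^*\|\le C$. Also $\nabla U(x^*)=\lambda^*\mathbf 1$ with $|\lambda^*|\le C$. Define $\rho^*$ by $L\rho^*=d-x^*$ and $\mathbf 1^{\rm T}\rho^*=\mathbf 1^{\rm T}\rho(0)$, and put

$$e=x-x^*,\qquad \mu=\lambda-\lambda^*\mathbf 1,\qquad \nu=\rho-\rho^*,\qquad h=\nabla U(x)-\nabla U(x^*).$$

For Algorithm B let $\xi=\zeta-x_j^*$ and $\psi=e_j-\xi$. For Algorithm A let $j=1$ and $\xi=\psi=0$. With a prime denoting $d/d\tau$, both algorithms become

$$e'=-h+\mu-\psi\iota_j,\qquad \mu'=-L\mu-L\nu-e,\qquad \nu'=L\mu,\qquad \xi'=\psi, \tag{13}$$

on the subspace $\mathbf 1^{\rm T}\nu=0$. This system does not involve the gain.

Write $z=(e,\mu,\nu,\xi)$, $r=\|z\|$ and $v=\|z'\|$. The vector field in (13) has a Lipschitz constant $M_1\ge1$ depending only on $L$ and $M$. Thus $v\le M_1r$, the function $z'$ is locally Lipschitz, and $\|z''\|\le M_1v$ almost everywhere. From (13) and its derivative,

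$$\tfrac12(r^2)'=-e^{\rm T}h-\mu^{\rm T}L\mu-\psi^2, \tag{14}$$

$$\tfrac12(v^2)'=-(e')^{\rm T}h'-(\mu')^{\rm T}L\mu'-(\psi')^2. \tag{15}$$

Each $\nabla u_i$ is increasing and $M$-Lipschitz. Hence $e_ih_i\ge0$, and difference quotients give $Me_i'h_i'\ge(h_i')^2$ almost everywhere. So $r$ and $v$ are nonincreasing and at most $C$. By uniqueness of solutions, each is either identically zero or always positive. We may assume the latter.

The next lemma bounds the error. It uses no lower bound on the curvature of agent $N$.

**Lemma 2.** For both algorithms and every instance, $r(\tau)\le C(1+\tau)^{-1/\alpha_{N-1}}$.

*Proof.* Let $A_0$ be the matrix of the linear system obtained from (13) by replacing $h$ with $h^0=(e_1,\dots,e_{N-1},0)$. The coordinate $\xi$ is omitted for Algorithm A. Identity (14), with $h^0$ in place of $h$, gives $\|\exp(A_0\tau)\|\le1$.

Along a solution of this linear system with constant norm, we have $e_i=0$ for $i<N$, $L\mu=0$ and $\psi=0$. Then $\mu_1=e_1'=0$, so $\mu=0$ and $e=-L\nu$. Consequently $\mathbf 1^{\rm T}e=0$, and so $z=0$. By LaSalle's principle, $A_0$ is Hurwitz on the subspace $\mathbf 1^{\rm T}\nu=0$.

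Fix $T$ with $\|\exp(A_0T)\|\le1/4$, and put $r_n=r(nT)$. Variation of constants gives

$$r_{n+1}\le\frac{r_n}4+\int_{nT}^{(n+1)T}\sum_i|h_i-h_i^0|\,d\tau.$$

Let $\Gamma=\min_{i<N}\gamma_i$, so that $\Gamma\le M$. For all $i$ and all $\eta>0$,

$$|h_i-h_i^0|\le(M+1)\Big(\eta+\frac{e_ih_i}{\eta\,\Gamma(\eta)}\Big).$$

This is immediate if $|e_i|\le\eta$. If $|e_i|>\eta$, it follows from $e_ih_i\ge\eta\Gamma(\eta)|e_i|$ when $i<N$, and from $e_Nh_N\ge\eta|h_N|$ when $i=N$.

Choose $\eta=c_0r_n$ with $c_0=1/[4(M+1)NT]$. By (14), the integral of $e^{\rm T}h$ over the interval is at most $r_n(r_n-r_{n+1})$. Therefore

$$r_{n+1}\le\frac{r_n}2+\frac{(M+1)(r_n-r_{n+1})}{c_0\Gamma(c_0r_n)}.$$

Write $\alpha=\alpha_{N-1}$. Rearranging and using $\Gamma\le M$, (9) and $r_n\le C$, we obtain

$$r_n-r_{n+1}\ge c\,r_n\Gamma(c_0r_n)\ge c\,r_n^{1+\alpha}. \tag{16}$$

By convexity, $r_{n+1}^{-\alpha}-r_n^{-\alpha}\ge\alpha r_n^{-\alpha-1}(r_n-r_{n+1})\ge c$. Summing over $n$ and using the monotonicity of $r$ proves the lemma. ∎

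We next bound the speed. With the convention $1/0=\infty$, define

$$\beta=\min\Big\{1+\frac1{\alpha_{N-1}},\ \frac1{\alpha_1}\Big\}\ \text{ for Algorithm A},\qquad \beta=1+\frac1{\alpha_{N-1}}\ \text{ for Algorithm B}.$$

**Lemma 3.** For both algorithms and every instance, $v(\tau)\le C(1+\tau)^{-\beta}$. For Algorithm A with $p_1\le2$, we also have $\int_0^\infty v\,d\tau\le C$.

*Proof.* Let $0\le a<b$ be integers. In this proof, write $r_a=r(a)$ and $v_a=v(a)$. Integrals without limits are over $[a,b]$.

*Step 1: reduction to one scalar signal.* Put $D=U(x)-U(x^*)-\lambda^*\mathbf 1^{\rm T}e$ and

$$\Lambda=D+\tfrac12\psi^2+\tfrac12\mu^{\rm T}L\mu+\mu^{\rm T}\mu'.$$

Convexity gives $0\le D\le e^{\rm T}h$. By (14), the first three terms of $\Lambda$ sum to at most $-z^{\rm T}z'\le rv$. Hence $|\Lambda|\le2rv$. Using $D'=h^{\rm T}e'$ and $\mu''=-L\mu'-L^2\mu-e'$, we find

$$\Lambda'=(h-\mu)^{\rm T}e'+\psi\psi'+\|\mu'\|^2-\|\nu'\|^2=2\|\mu'\|^2-v^2.$$

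Moreover, (15) yields

$$\int\big[(h_j')^2+(\psi')^2+\|\mu'-\bar\mu'\mathbf 1\|^2\big]\le Cv_a^2. \tag{17}$$

Since $v_a\le M_1r_a$, these facts imply

$$\int v^2\le Cr_av_a+2N\int(\bar\mu')^2. \tag{18}$$

Set $y=e_1'$ for Algorithm A and $y=\psi'$ for Algorithm B. By (13), $\mu_j'=e_j''+h_j'+\psi'$. For Algorithm B we also have $e_j''=\psi''+\psi'$. In both cases, therefore, $\mu_j'=y'+h_j'+2\psi'$.

By (17), we can write $\bar\mu'=y'+\varrho$ with $\int\varrho^2\le Cv_a^2$. Since $\bar\mu''=-\bar e'$,

$$(\bar\mu')^2=(y\bar\mu')'+y\bar e'+\varrho\bar\mu'.$$

Integrate this identity, using $|y|\le2v$ and $2\varrho\bar\mu'\le\varrho^2+(\bar\mu')^2$. The result is $\int(\bar\mu')^2\le Cv_a^2+2\int|y|v$. Substituting in (18) and using $4N|y|v\le v^2/2+8N^2y^2$ gives

$$\int v^2\le Cr_av_a+16N^2\int y^2. \tag{19}$$

*Step 2: estimate of the signal.* For Algorithm B, (17) gives $\int y^2\le Cv_a^2$.

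For Algorithm A, set $\theta=1/(6N)$ and $c_1=\theta^2/(4M_1)$, and consider a window $[n,n+1]$. If $|e_1'|\le\theta v_n$ throughout the window, then $\int_n^{n+1}y^2\le\theta^2v_n^2$.

Otherwise, since $|e_1''|\le M_1v_n$, the window contains an interval of length $\theta/(2M_1)$ on which $e_1'$ has one sign and $|e_1'|\ge\theta v_n/2$. On that interval $e_1$ changes by at least $c_1v_n$, so $h_1$ changes by at least $c_1v_n\gamma_1(c_1v_n)$. By (15),

$$v_n(v_n-v_{n+1})\ge\int_n^{n+1}e_1'h_1'\ge\frac{\theta c_1}2\,v_n^2\,\gamma_1(c_1v_n).$$

Thus $v_n^2\le Cv_n(v_n-v_{n+1})/\gamma_1(c_1v_n)$. As $\gamma_1$ is nondecreasing, both cases give

$$\int_n^{n+1}y^2\le\theta^2v_n^2+Cv_n\int_{v_{n+1}}^{v_n}\frac{d\eta}{\gamma_1(c_1\eta)}.$$

Sum over $a\le n<b$ and insert the result in (19). We have $\sum_{n=a}^{b-1}v_n^2\le v_a^2+\int v^2$ and $16N^2\theta^2<1/2$, so the resulting multiple of $\int v^2$ is absorbed on the left. This proves

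$$(b-a)v_b^2\le\int v^2\le Cv_a(r_a+G_{a,b}), \tag{20}$$

where $G_{a,b}=\int_{v_b}^{v_a}d\eta/\gamma_1(c_1\eta)$ for Algorithm A and $G_{a,b}=0$ for Algorithm B.

*Step 3: decay of the speed.* Take $a=2^k$ and $b=2a$, and suppose that $v_b>2^{-\beta}v_a$. Then (9), (20) and Lemma 2 give

$$a\,v_b\le C\big(a^{-1/\alpha_{N-1}}+v_b^{1-\alpha_1}\big),$$

where the last term is absent for Algorithm B. So either $v_b\le Ca^{-1-1/\alpha_{N-1}}$ or, for Algorithm A, $a\,v_b^{\alpha_1}\le C$. Each alternative implies $b^\beta v_b\le C$. When $\alpha_1=0$, the second does so because it says that $a\le C$.

In all cases, then, $b^\beta v_b\le\max\{a^\beta v_a,C\}$. Induction on $k$ and the monotonicity of $v$ prove the first assertion.

*Step 4: total length.* Let $Q_k=2^kv(2^k)$ and $E_k=r(2^k)+G_{2^k,2^{k+1}}$. By (20), $Q_{k+1}^2\le CQ_kE_k$, and hence $Q_{k+1}\le Q_k/2+CE_k$. If $p_1\le2$, Lemmas 1 and 2 give

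$$\sum_{k\ge0}E_k\le C+\int_0^{v(1)}\frac{d\eta}{\gamma_1(c_1\eta)}\le C.$$

Therefore $\int_0^\infty v\le v(0)+\sum_kQ_k\le C$. ∎

The lower bounds come from two slow motions. One is a transfer of resource between two agents with flat indices. The other is an oscillation of the total supply, which persists when all indices are flat.

**Lemma 4.** The following statements hold with instances having two quadratic objectives per agent.

(i) For either algorithm and each $T\ge0$, some instance satisfies both $\|e(T)\|\ge c(1+T)^{-1/\alpha_{N-1}}$ and $\|e(T)\|\ge c\,r(0)$.

(ii) For Algorithm A with $p_1>1$ and each $T\ge16$, some instance satisfies $\int_T^{2T}\|e'\|\,d\tau\ge cT^{1-1/\alpha_1}$.

*Proof.* For $0<\delta\le1/4$, take $d=0$ and

$$J_i^1(x)=\tfrac l2x^2+1-\delta^{p_i},\qquad J_i^2(x)=\tfrac l2(x^2-2x)+\delta^{p_i}. \tag{21}$$

Both single-objective problems are solved by the zero vector. Rule (3) therefore gives the weights $(1-\delta^{p_i},\delta^{p_i})$, and

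$$u_i(x)=\tfrac l2\big[(1-\delta^{p_i})|x|^{2p_i}+\delta^{p_i}|x-1|^{2p_i}\big]^{1/p_i}.$$

Since $\nabla u_i(0)=-l\delta$ for every $i$, we have $x^*=0$ and $\lambda^*=-l\delta$. We take $\mathbf 1^{\rm T}\rho(0)=0$, so that $\rho^*=0$.

Suppose that $p_i>1$ and $|x|\le\delta^{1/\alpha_i}$. Then $|x|\le1/2$ and $|x|^{2p_i-2}\le\delta^{p_i}$. The quantity $s$ in (11) satisfies

$$s\le\frac{\delta^{p_i}+\delta^{p_i}(9/4)^{p_i-1}}{(\delta/4)^{p_i-1}}\le C\delta.$$

It follows that

$$|h_i|\le C\delta|e_i|\qquad\text{whenever } |e_i|\le\delta^{1/\alpha_i}. \tag{22}$$

The initial states chosen below satisfy Assumption 3 once $\delta\le c$.

(i) Take $e(0)=\delta^{1/\alpha_{N-1}}(\iota_N-\iota_{N-1})$, $\mu(0)=0$, $L\nu(0)=-e(0)$ and $\psi(0)=0$. Then $r(0)\le C\|e(0)\|$. By (13) and (22), $v(0)=\|h(0)\|\le C\delta\|e(0)\|$. Since $v$ is nonincreasing,

$$\|e(T)\|\ge\|e(0)\|-Tv(0)\ge(1-C\delta T)\|e(0)\|. \tag{23}$$

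Choose $\delta=c/(1+T)$ with $c$ small.

(ii) Let $\eta=\delta^{1/\alpha_1}$, and take $e(0)=\eta N^{-1/2}\mathbf 1$ and $\mu(0)=\nu(0)=0$. Then $r\le\eta$ at all times, so (22) gives $\|h\|\le C\delta\eta$.

The means obey $\bar e'=\bar\mu-\bar h$ and $\bar\mu'=-\bar e$. With $\delta=c/T$ and $c$ small, variation of constants gives

$$|\sqrt N\,\bar e(\tau)-\eta\cos\tau|\le C\delta\eta\tau\le\eta/2,\qquad 0\le\tau\le2T.$$

Hence $e$ travels a distance at least $\eta$ on each interval $[n\pi,(n+1)\pi]$ contained in $[T,2T]$. There are at least $T/\pi-2\ge T/(2\pi)$ such intervals. ∎

We can now return to real time. The first theorem determines the accuracy.

**Theorem 1.** Under Assumptions 1–3, for either algorithm and every generator, $x(t)\to x^*$ as $t\to\infty$, and

$$\sup_{\text{instances}}\ \sup_{t\ge t_f}\|x(t)-x^*\|\ \asymp\ \big[1+t_f+\ln(1+1/\sigma)\big]^{-1/\alpha_{N-1}}. \tag{24}$$

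The lower bound already holds at $t=t_f$.

*Proof.* Combine (2) with Lemma 2, and with Lemma 4(i) for $T=\tau_f$. ∎

For a common $p>1$, a fixed deadline and small $\varepsilon$, accuracy $\varepsilon$ thus requires $\sigma\le\exp(-c\,\varepsilon^{-(2-2/p)})$. The choice $\sigma=\exp(-C\varepsilon^{-(2-2/p)})$ suffices.

**Remark 1.** The estimate (60) in [3, Theorem 1] implies $\|x(t_f)-x^*\|\le C\sigma^{c}\,r(0)$, with constants determined by $L$, $l$ and $m$. For any common $p>1$, Lemma 4(i) contradicts this as $\sigma\to0$. The invalid step is the use of $l$ and $m$ as the constants of $u_i$.

For one fixed instance, (11) and the first inequality in (12) give $\nabla^2u_i\ge l\,\omega_{\min}^{1/p}$, where $\omega_{\min}$ is the smallest positive weight. By the first inequality in (16), an estimate of the stated form then holds, but its constants depend on the weights.

The second theorem determines the effort needed to reach a given accuracy.

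**Theorem 2.** Consider Algorithm A under Assumptions 1–3.

(i) The mileage does not depend on the generator. Its worst-case value is finite if and only if $p_1\le2$.

(ii) Fix $t_f$. Let $R(\varepsilon)$ be the infimum of the worst-case peak ramp rate over all generators whose worst-case error is at most $\varepsilon$. For small $\varepsilon$, with constants that may also depend on $t_f$,

$$R(\varepsilon)\asymp\begin{cases}1,&p_1<2,\\ \ln(1/\varepsilon),&p_1=2,\\ \varepsilon^{-\alpha_{N-1}(1-1/\alpha_1)},&p_1>2.\end{cases} \tag{25}$$

For a common exponent $p>2$, the last expression is $\varepsilon^{-(1-2/p)}$.

*Proof.* (i) The mileage equals $\int_0^\infty\|e'\|\,d\tau$. Lemma 3 bounds it when $p_1\le2$. When $p_1>2$ we have $\alpha_1>1$, and Lemma 4(ii) shows that it is unbounded.

(ii) For the upper bound, take $Q=C\varepsilon^{-\alpha_{N-1}}$ with $C$ large, and put $H(q)=\int_0^q(1+\eta)^{-\beta}d\eta$. Define $q(t)$ by

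$$H(q(t))=H(Q)\,\big[3(t/t_f)^2-2(t/t_f)^3\big],\qquad 0\le t\le t_f,$$

and let $q=Q$ afterwards. Then

$$\sigma=\frac1{\exp(Q)-1},\qquad F=(1+\sigma)\big(1-\exp(-q)\big)$$

define a generator with gain $1+\dot q$ and clock $t+q$. By Theorem 1, its worst-case error is at most $\varepsilon$. By Lemma 3,

$$\|\dot x\|\le C(1+\dot q)(1+q)^{-\beta}\le C\Big(1+\frac{3H(Q)}{2t_f}\Big).$$

If $p_1<2$, then $\beta>1$ and $H$ is bounded. If $p_1\ge2$, then $\beta=1/\alpha_1\le1$, and $H(Q)$ has the order stated in (25).

For the lower bound, consider any generator with worst-case error at most $\varepsilon$ and worst-case peak ramp rate $R$. The objectives (21) with $x(0)=\mathbf 1$ give $Rt_f\ge1-\varepsilon$. This settles the case $p_1<2$.

Now let $p_1\ge2$. Let $\Delta_k$ be the real time that the clock spends in $[2^k,2^{k+1}]$. It is the same for all instances, so Lemma 4(ii) gives

$$R\,\Delta_k\ge c\,2^{k(1-1/\alpha_1)},\qquad k\ge4. \tag{26}$$

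By Theorem 1, $\tau_f\ge c\,\varepsilon^{-\alpha_{N-1}}$ for small $\varepsilon$. Sum (26) over all $k\ge4$ with $2^{k+1}\le\tau_f$. The left sides sum to at most $Rt_f$, and the right sides sum to at least the order stated in (25). ∎

It remains to treat exact convergence. Call a positive continuous gain on $[0,t_f)$ *uniformly exact* if there is $R<\infty$ such that, in every instance, $\|\dot x\|\le R$ and $x(t)\to x^*$ as $t\to t_f$.

**Theorem 3.** Let Assumptions 1–3 hold, and write $\alpha=\alpha_{N-1}$.

(i) For Algorithm B, the gain

$$g(t)=\frac{\alpha}{t_f}\Big(1-\frac t{t_f}\Big)^{-(1+\alpha)} \tag{27}$$

is uniformly exact. Every instance satisfies $\|x(t)-x^*\|\le C(1-t/t_f)$ and $\|\dot z(t)\|\le C/t_f$ for $t<t_f$.

(ii) For either algorithm, every uniformly exact gain satisfies $1+\tau(t)\ge c\,[R(t_f-t)]^{-\alpha}$. In particular, the pole order $1+\alpha=3-2/p_{N-1}$ in (27) cannot be lowered.

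(iii) Algorithm A has a uniformly exact gain if and only if $p_1<2$.

*Proof.* Suppose that $\beta>1$, and choose $1+\tau(t)=(1-t/t_f)^{-1/(\beta-1)}$. Then $g=(1+\tau)^\beta/[(\beta-1)t_f]$. Lemma 3 gives $\|\dot z\|=gv\le C/t_f$, and Lemma 2 gives $z\to0$ as $t\to t_f$.

For Algorithm B we have $1/(\beta-1)=\alpha$, so this gain is (27), and Lemma 2 gives the stated error bound. This proves (i). For Algorithm A with $p_1<2$ we have $\beta>1$, which proves sufficiency in (iii).

A uniformly exact gain gives $\|x(t)-x^*\|\le R(t_f-t)$ in every instance. Lemma 4(i) with $T=\tau(t)$ then proves (ii).

Finally, suppose that $p_1\ge2$ and that Algorithm A has a uniformly exact gain. By (ii), its clock tends to infinity as $t\to t_f$, so $\sum_k\Delta_k\le t_f$. The argument for (26) applies to this gain and gives $\Delta_k\ge c/R$ for every $k\ge4$. This is a contradiction. ∎

The Euclidean index is therefore a borderline case for Algorithm A. All trajectories have uniformly bounded length, yet no single gain brings them all exactly to the compromise by the deadline at a uniformly bounded rate.

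## 4 Example

The figures in this section follow from the inequalities above and do not rely on simulation. As in [3], take six agents on a ring, with $p=2$ and $t_f=0.7$. Use unit edge weights and the objectives (21) with $l=m=1$ and $\delta=10^{-3}$. Every objective has second derivative $1$, and the smaller weight is $10^{-6}$.

For $|x|\le\delta$, inequality (11) gives

$$\nabla^2u_i(x)\le3\,\frac{\delta^2+\delta^2(1+\delta)^2}{\delta(1-\delta)^2}<6.1\times10^{-3}.$$

Start from the state in Lemma 4(i). By (23),

$$\|x(t_f)-x^*\|\ge(1-0.0061\,\tau_f)\,\|x(0)-x^*\|.$$

With $\sigma=10^{-16}$ we have $\tau_f<37.6$. More than 77% of the initial error therefore remains at the deadline, whatever the shape of $F$. Halving the error requires $\sigma<10^{-35}$.

Table 1 lists the general results for three common exponents.

**Table 1** Exact worst-case orders for a common exponent and a fixed deadline

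| $p$ | Error as $\sigma\to0$ | Mileage of A | $R(\varepsilon)$ for A | Least pole order for B |
|---|---|---|---|---|
| $3/2$ | $[\ln(1/\sigma)]^{-3/2}$ | bounded | $1$ | $5/3$ |
| $2$ | $[\ln(1/\sigma)]^{-1}$ | bounded | $\ln(1/\varepsilon)$ | $2$ |
| $4$ | $[\ln(1/\sigma)]^{-2/3}$ | unbounded | $\varepsilon^{-1/2}$ | $5/2$ |

## 5 Conclusion

We identified the curvature that the weighted $L_p$ preference index retains for all weights. It yields the exact worst-case orders of the accuracy and of the least ramp rate of the predefined-time algorithm in [3]. The second largest exponent in the network determines the accuracy. The smallest decides whether the ramp rate and the mileage stay bounded, with the threshold at $2$. One filter at one agent removes this threshold.

The results have limitations. The lower bounds are worst-case statements that use small weights, and they concern Algorithms A and B with a gain common to all agents. The dependence of the constants on the graph and the exponents has not been optimized. The gain (27) is unbounded, although all rates remain bounded. We have not treated measurement noise, local constraints, or weights that are still being estimated during the final stage.
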